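\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\newcommand{\xlp}{\bar{x}}
\newcommand{\st}{\,:\,}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}{Example}

\title{\bf Visible faces of integer hulls, the separation problem, and a local Andrews theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
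\maketitle

\begin{abstract}
The cuts that separate a point from a finite set are determined by the vertices of its convex hull that are visible from the point.
We determine, in every fixed dimension $n\ge3$, how much this reduction saves in the worst case when the variables are integer.
If $S$ is the set of integer points of a bounded convex set and the point to be separated lies in that convex set, then $O(|S|^{(n-2)/n})$ points of $S$ determine all cuts.

More generally, consider a lattice polytope of volume $v$ and $m$ points, and suppose that their common convex hull contains $\tau$ integer points outside the polytope.
We show that the largest possible number of faces visible from at least one of the points has order
\[
\min\Big\{v^{\frac{n-1}{n+1}},\ U+U^{\frac{n}{n+1}}\tau^{\frac1{n+1}}\Big\},
\qquad\text{where } U=v^{\frac{n-2}{n}}m^{\frac{2}{n(n-1)}}.
\]
This holds for all values of the three parameters and for faces of every dimension, and it refines the classical bound $v^{(n-1)/(n+1)}$ of Andrews.
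It gives the worst-case size of the reverse polar of an integer program with any number of convex or non-convex constraints, and the number of facets that $m$ rounds of exact separation can find.

{\bf Keywords:} Separation problem, Visible points, Reverse polar, Integer hull, Lattice polytopes, Integer nonlinear programming.
\end{abstract}

\section{Introduction}

A cutting plane algorithm repeats one step.
It holds a point $\xlp$ of a convex relaxation $C$ of the feasible region $S\subseteq\R^n$, and it looks for valid inequalities of $S$ that $\xlp$ violates.
After scaling, these inequalities are the elements of the \emph{reverse polar}~\cite{Balas}
\[
S^{\xlp}=\{\alpha\in\R^n\st \alpha^\T(x-\xlp)\ge1\text{ for all }x\in S\}.
\]
When $S$ is finite, this is a linear system with one constraint for each feasible point.

Serrano~\cite{Serrano} proposed to shrink $S$ before separating.
He calls a set $G$ a \emph{generator} if $G^{\xlp}=S^{\xlp}$, and he shows that the \emph{visible points}~\cite{DHZ}
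\[
V_S(\xlp)=\{x\in S\st [\xlp,x]\cap S=\{x\}\}
\]
of a closed set form one.
He also identifies the smallest closed generator of a compact set and describes $V_S(\xlp)$ for a single non-convex constraint in continuous variables.
His paper ends by asking for tighter domains, and for a useful description of the visible points in the presence of several non-convex constraints, especially integrality.

This paper studies the integer case, where the first thing to notice is that the visible points of $S$ itself do not help.
\begin{observation}
If $S$ is finite, then $V_S(\xlp)=S$ unless $\xlp$ lies on one of finitely many lines.
In general, any reduction has to come from the visible points of $\conv S$.
\end{observation}
The visible vertices of $\conv S$ form the smallest generator.
The visible facets are the facet-defining cuts, and the visible faces together give the face structure of $S^{\xlp}$ (Proposition~\ref{prop:faces}).
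The value of visibility for integer programs is therefore decided by a counting problem: how much of an integer hull can be seen from a point of the relaxation?

\begin{example}\label{ex:pyth}
Let $C=\{x\in\R^3\st \sqrt{x_1^2+x_2^2}\le x_3\le R\}$, let $S$ be the set of nonzero integer points of $C$, and let $\xlp=0$.
The set $V_S(\xlp)$ consists of the primitive vectors of $S$, so it has on the order of $R^3$ elements, as does $S$.
The theorem of Andrews recalled below shows that $\conv S$ has $O(R^{3/2})$ vertices.
We will see that only $O(R)$ faces of $\conv S$ are visible, and that this remains true if the circle is replaced by any other closed convex curve.
For the circle the order is correct.
Each primitive Pythagorean triple is the first point of $S$ on an extreme ray of the cone, hence a visible vertex, and the number of these triples in $C$ has order $R$.
\end{example}

The benchmark for our results is the theorem of Andrews~\cite{Andrews}: an $n$-dimensional lattice polytope of volume $v$ has $O(v^{(n-1)/(n+1)})$ vertices.
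The same bound holds for faces of every dimension~\cite{KS,BL98}, see~\cite{Dillon} for a recent exposition, and it is attained by the integer hull of a large ball~\cite{BL98}.
We do not know of an earlier bound that takes the point $\xlp$ into account.
For rational polyhedra there are bounds of a different kind, which depend on the number of inequalities and their encoding length~\cite{CHKM}.
Ours make no assumption on how the constraints are given.
On the computational side, Venkatachalam and Ntaimo~\cite{VN} discard integer points in order to generate Fenchel cuts faster.

Our proof uses caps of convex bodies, in the tradition of the cap covering theorems~\cite{ELR,BL88}.
The closest precedent for our estimates is the bound of Arya, Arya, da Fonseca and Mount~\cite{AAFM} on the number of essentially different caps of given width and volume, which combines packing arguments in a body and in its polar.
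We need a further inequality that detects the diameter of a cap (Lemma~\ref{lem:long}).
A case distinction by lattice width is also combined with Andrews' theorem in~\cite{AGHPW}.
Our lower bound uses integer hulls with respect to a random lattice, which were studied for another distribution in~\cite{BM}.

\paragraph{Contributions}
Let $P\subseteq\R^n$ be a lattice polytope of volume $v>0$, let $X$ be a set of $m$ points, and let $\tau$ be the number of integer points of $\conv(P\cup X)\setminus P$.
We show that the number of faces of $P$ visible from some point of $X$ is
\begin{equation}\label{eq:main}
O\Big(U+U^{\frac{n}{n+1}}\tau^{\frac{1}{n+1}}\Big),\qquad U=U(v,m):=v^{\frac{n-2}{n}}\,m^{\frac{2}{n(n-1)}}
\end{equation}
(Theorem~\ref{thm:upper}).
The minimum of this bound and that of Andrews is attained, up to a constant factor, for all $v$, $m$ and $\tau$ (Theorem~\ref{thm:lower}).

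For convex integer programs we have $\tau=0$.
The smallest generator then has $O(|S|^{(n-2)/n})$ points, and if the variables are bounded by $R$, a point of the relaxation violates $O(R^{n-2})$ facets (Corollary~\ref{cor:convex}).
Thus visibility lowers the dimension in Andrews' exponent by one.
Non-convex constraints, however many there are, enter only through $\tau$ (Theorem~\ref{thm:generator}).
We also bound the progress of $m$ rounds of separation (Corollary~\ref{cor:rounds}) and the growth of the integer hull of an arbitrary convex cone (Corollary~\ref{cor:cone}).

These results concern the size of the visible part in fixed dimension.
They do not describe it by a formula, and they require all variables to be integer (Remark~\ref{rem:mixed}).

\paragraph{Definitions and notation}
Throughout, $n\ge3$.
We write $a\lesssim b$ or $a=O(b)$ if $a\le cb$ with $c$ depending only on $n$, and $a\approx b$ if $a\lesssim b\lesssim a$.
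A convex body is a compact convex set with nonempty interior, and a lattice polytope is a polytope with integer vertices.
Faces are nonempty, and $\phi(P)$ is the number of faces of $P$.
The lattice width of a convex body $K\subseteq\R^d$ is $w(K)=\min_{a\in\Z^d\setminus\{0\}}\max_{x,y\in K}a^\T(x-y)$.
A \emph{cap} of a convex set is its intersection with a closed halfspace.
We denote the Euclidean unit ball by $B$, the surface measure on a unit sphere by $\sigma$, and the polar of $E$ by $E^\circ$.

\section{Visible faces and the reverse polar}

In this section we relate the faces of the reverse polar to the faces that we are going to count.
Recall that $S^{\xlp}=(\conv S)^{\xlp}$.

\begin{definition}
Let $P\subseteq\R^n$ be an $n$-dimensional polytope and $\xlp\notin P$.
A face of $P$ is \emph{visible} from $\xlp$ if it is contained in $V_P(\xlp)$.
A facet is \emph{violated} by $\xlp$ if its defining inequality is.
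For a finite set $X$, we let $N(P,X)$ be the number of faces that are visible from at least one point of $X\setminus P$, and we put
\[
\tau(P,X)=\big|\Z^n\cap\conv(P\cup X)\setminus P\big|.
\]
\end{definition}

\begin{proposition}\label{prop:faces}
Let $P$ be an $n$-dimensional polytope and $\xlp\notin P$.
A face of $P$ is visible if and only if it lies in a violated facet.
The visible faces are in inclusion-reversing bijection with the proper faces of $P^{\xlp}$.
\end{proposition}
\begin{proof}
A point $x\in P$ is visible exactly when $\xlp-x$ is not a feasible direction of $P$ at $x$, that is, when some facet through $x$ is violated.
Applying this to a point in the relative interior of a face gives the first claim.

For the second, let $\xlp=0$ and $W=\{(\alpha,\beta)\st\alpha^\T x\ge\beta\text{ for all }x\in P\}$.
The nonzero proper faces of the cone $W$ are in inclusion-reversing bijection with the proper faces $F$ of $P$.
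The face associated with $F$ is generated by the inequalities of the facets containing $F$.
Now $P^0$ is the section $\beta=1$ of $W$, so its faces correspond to those faces of $W$ on which $\beta$ takes a positive value.
This happens exactly when a facet containing $F$ is violated.
\end{proof}

In particular, the visible vertices correspond to the facets of $P^{\xlp}$ and the violated facets to its vertices.
For a polytope $P$ of any dimension and $\xlp\notin P$, the vertices in $V_P(\xlp)$ form the smallest closed generator~\cite[Lemma 14 and Theorem 19]{Serrano}.
We call this set the \emph{smallest generator}.

\section{The number of visible faces}

\subsection{Motivation}

Nothing can be gained if $\xlp$ is unrelated to $P$.
For large $t$, every facet is violated by one of the $2n$ points $\pm te_i$, so one of them sees a fixed fraction of all faces.
In a convex integer program, however, $\xlp$ lies in a convex set whose integer points are all feasible, so $\tau(P,\{\xlp\})=0$.
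Even such a point can see a lot.

\begin{example}\label{ex:prism}
Let $k\ge2$ and let $Q\subseteq\R^{n-1}$ be the convex hull of the points $(x,|x|^2)$ with $x\in\{0,\dots,k\}^{n-2}$.
It has $(k+1)^{n-2}$ vertices and volume $O(k^n)$.
Let $P=Q\times[0,1]$ and $\xlp=(q,-\frac12)$ with $q\in Q$.
Then $\tau(P,\{\xlp\})=0$, and $\xlp$ sees $\gtrsim\vol(P)^{(n-2)/n}$ vertices.
\end{example}

In Example~\ref{ex:prism} a single facet is visible, whereas in Example~\ref{ex:pyth} the visible vertices are spread over a curved cone.
For $n=3$ both give the same exponent.

\begin{question}\label{q:one}
Can a point with $\tau(P,\{\xlp\})=0$ see more than $O(\vol(P)^{(n-2)/n})$ faces?
\end{question}

With non-convex constraints, the relaxation also contains infeasible integer points.
Moreover, an algorithm separates many points.

\begin{question}\label{q:many}
How does the number of visible faces depend on $\tau$ and on the number of points?
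\end{question}

Our plan is the following.
Each violated facet cuts off a cap of $K=\conv(P\cup X)$.
Unless it contains many integer points, this cap has bounded lattice width, and then the faces near it obey Andrews' bound in dimension $n-1$.
It remains to add up these bounds over the essentially different caps.
Here we use that every cap contains a point of $X$.

\subsection{Preliminaries}

We use four known results, stated for $1\le d\le n$.
\begin{itemize}
\item \emph{Andrews' theorem}~\cite{Andrews,KS,BL98}, see~\cite[Theorem 3]{Dillon}.
A $d$-dimensional lattice polytope $Q\subseteq\R^d$ has $\phi(Q)\lesssim\vol(Q)^{(d-1)/(d+1)}$.
\item \emph{Blichfeldt's inequality}, see~\cite[Lemma 2]{Dillon}.
Such a polytope has $|Q\cap\Z^d|\le d!\vol Q+d\lesssim\vol Q$.
\item \emph{The flatness theorem}, see~\cite{KL}.
There is $\omega\ge1$, depending only on $n$, such that every convex body $K\subseteq\R^d$ with $w(K)>\omega$ contains an integer point.
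\item \emph{John's theorem}~\cite{John}.
Every convex body $K\subseteq\R^d$ satisfies $c+E\subseteq K\subseteq c+dE$ for some point $c$ and some ellipsoid $E$ centered at the origin.
\end{itemize}

\begin{lemma}\label{lem:wide}
If a convex body $K\subseteq\R^d$ has $w(K)>2\omega$, then $|K\cap\Z^d|\ge2^{-d}\vol K$.
\end{lemma}
\begin{proof}
By averaging, some translate $y+\frac12K$ contains at least $2^{-d}\vol K$ integer points.
By the flatness theorem, $-y+\frac12K$ contains an integer point $z$.
Adding $z$ moves the former points into $K$.
\end{proof}

\begin{lemma}\label{lem:flat}
\leavevmode
\begin{enumerate}
\item Let $F$ be an $(n-1)$-dimensional lattice polytope in the hyperplane $a^\T x=b$, where $a\in\Z^n$ is primitive.
If a convex body $K$ contains $F$ and a point with $a^\T x\ge b+1$, then $\phi(F)\lesssim\vol(K)^{(n-2)/n}$.
\item If $Q$ is an $n$-dimensional lattice polytope with $w(Q)\lesssim1$, then $\phi(Q)\lesssim\vol(Q)^{(n-2)/n}$.
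\end{enumerate}
\end{lemma}
\begin{proof}
Measure the volume of $F$ relative to the lattice in its hyperplane.
Since $K$ contains a pyramid over $F$ of lattice height at least one, this volume is at most $n\vol K$.
The first claim follows from Andrews' theorem with $d=n-1$.

For the second, apply a unimodular transformation so that $x_n$ ranges over $[0,h]$ on $Q$, where $h=w(Q)$ is a positive integer.
The faces contained in $x_n=0$ or $x_n=h$ lie in two facets and are covered by the first claim.
The relative interior of any other face meets a slice $Q_s=Q\cap\{x_n=s\}$ with $s\in\{\frac12,1,\dots,h-\frac12\}$.
That face is determined by its intersection with $Q_s$, which is a face of $Q_s$.
The slice has dimension $n-1$ and $(n-1)$-volume at most $n\vol Q$.
Its vertices lie on edges of $Q$, so $2\,h!\,Q_s$ is a lattice polytope.
Andrews' theorem gives $\phi(Q_s)\lesssim\vol(Q)^{(n-2)/n}$, and there are fewer than $2h$ slices.
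\end{proof}

\subsection{Caps through few points}

No lattice appears in this subsection.
Let $K\subseteq\R^d$ be a convex body, where $2\le d\le n$.

\begin{definition}
A \emph{height function} on $K$ is an affine function $f$ with $\min_Kf=1$.
We put $K_f(\lambda)=\{x\in K\st f(x)\le\lambda\}$ and call $K_f=K_f(2)$ the cap of $f$.
A finite family of height functions is \emph{$\lambda$-incomparable} if for every ordered pair $f,g$ of distinct members there is $x\in K$ with $f(x)>\lambda g(x)$.
\end{definition}

For each $f$, fix a minimizer $p_f\in K$.
Evaluating $f$ shows that
\begin{equation}\label{eq:pull}
p_f+\frac{x-p_f}{f(x)}\in K_f\quad\text{for all }x\in K,
\end{equation}
and therefore
\begin{equation}\label{eq:dilate}
K_f(\lambda)\subseteq p_f+\lambda(K_f-p_f)\quad\text{for all }\lambda\ge1.
\end{equation}
Fix also a point $c_f$ and a centered ellipsoid $E_f$ with $c_f+E_f\subseteq K_f\subseteq c_f+nE_f$.
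We call $Z_f=c_f+\frac12E_f$ the \emph{core} of the cap.
We write $\mu_f$ for the volume of $K_f$ and $r_f$ for its diameter, so that $\vol Z_f\approx\mu_f$.
Finally, let $\lambda_0=4n+4$.

The first lemma is a covering argument of Vitali type.

\begin{lemma}\label{lem:select}
Let $d=n$, $\lambda\ge1$ and $\lambda'=2+n(2\lambda)^n$.
Every finite family $\mathcal G$ of height functions has a $\lambda$-incomparable subfamily $\mathcal F$ such that each cap $K_g$, $g\in\mathcal G$, lies in $K_f(\lambda')$ for some $f\in\mathcal F$.
\end{lemma}
\begin{proof}
Go through $\mathcal G$ in order of non-increasing cap volume.
Keep $g$ unless $K_g\subseteq K_f(\lambda')$ for an $f$ that was kept earlier.
Only incomparability has to be checked.

Suppose that $f$ was kept before $g$.
Then $\mu_g\le\mu_f$, and some $x\in K_g$ has $f(x)>\lambda'\ge\lambda g(x)$.
For the other order of the pair, assume that $g\le\lambda f$ on $K$.
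Then $K_g(2\lambda)$ contains both $K_f$ and $x$.
Some section $K_f\cap\{f=s\}$ with $1\le s\le2$ has $(n-1)$-volume at least $|\nabla f|\,\mu_f$.
The pyramid over it with apex $x$ has volume at least $(f(x)-2)\mu_f/n>(2\lambda)^n\mu_g$.
This contradicts~\eqref{eq:dilate} for $g$.
\end{proof}

\begin{lemma}\label{lem:cores}
If $f,g$ are distinct members of a $\lambda_0$-incomparable family, then $Z_f\cap K_g=\emptyset$.
\end{lemma}
\begin{proof}
Suppose that $y\in Z_f\cap K_g$.
Since $g$ is positive on $y+\frac12E_f\subseteq K$ and $g(y)\le2$, we have $|\nabla g^\T e|\le4$ for all $e\in E_f$.
As $K_f\subseteq y+(n+\frac12)E_f$, it follows that $g\le\lambda_0$ on $K_f$.
For $x\in K$, the value of $g$ at the point in~\eqref{eq:pull} is at least $g(x)/f(x)$.
Hence $g\le\lambda_0f$ on $K$, a contradiction.
\end{proof}

Call $K$ \emph{normalized} if $B\subseteq K\subseteq nB$.
In this case we put $\theta_f=1/f(0)$, which measures the thickness of the cap.
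An affine function $g$ that is non-negative on $B$ satisfies
\begin{equation}\label{eq:grad}
|\nabla g|\le g(0).
\end{equation}
In particular $B\subseteq K_f(2/\theta_f)$, so by~\eqref{eq:dilate} the cap $K_f$ contains a ball of radius $\theta_f/2$.

We now prove two packing inequalities.
The first says that incomparable caps use up surface area.

\begin{lemma}\label{lem:area}
Let $K\subseteq\R^d$ be normalized and let $\mathcal F$ be $\lambda_0$-incomparable.
If all caps of $\mathcal F$ lie in one ball of radius $r$, then $\sum_{f\in\mathcal F}\mu_f/\theta_f\lesssim r^{d-1}$.
In particular, the sum is always $O(1)$.
\end{lemma}
\begin{proof}
If some $f\in\mathcal F$ has $f(0)\le4$, then $f\le\lambda_0$ on $K$ by~\eqref{eq:grad}.
So $f$ is the only member, and $\mu_f/\theta_f\le4\mu_f\lesssim\min\{r,n\}^d\lesssim r^{d-1}$.
Assume from now on that $f(0)>4$ for all $f\in\mathcal F$.

Along a ray from the origin that meets $K_f$, the function $f$ decreases at a rate of at least $(f(0)-2)/n\ge1/(2n\theta_f)$.
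Hence the ray meets $K_f$ in a segment of length at most $2n\theta_f$, and after entering $K_f$ it stays there until it leaves $K$.

Let $\Omega_f$ be the radial projection of $Z_f$ to the unit sphere.
Polar coordinates give $\sigma(\Omega_f)\gtrsim\mu_f/\theta_f$.
If a ray contained points of two different cores, the point farther from the origin would lie in both caps, contrary to Lemma~\ref{lem:cores}.
So the sets $\Omega_f$ are pairwise disjoint.
Finally, $x\in K_f$ implies $2\ge f(0)(1-|x|)$, so $|x|>\frac12$.
Thus all the $\Omega_f$ lie in a part of the sphere of diameter $O(r)$, which has measure $O(r^{d-1})$.
\end{proof}

The second inequality limits the number of long caps.
We obtain it by applying the first one to two-dimensional projections of $K$.

\begin{lemma}\label{lem:long}
Let $K\subseteq\R^n$ be normalized and let $\mathcal F$ be $6\lambda_0$-incomparable.
Then
\[
\sum_{f\in\mathcal F}\frac{\theta_f^{\,n-1}r_f^2}{\mu_f}\lesssim1.
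\]
\end{lemma}
\begin{proof}
After splitting $\mathcal F$ into $n$ parts, we may assume that there is a coordinate vector $e$ along which every $K_f$ has width at least $r_f/\sqrt n$.

First, we tilt the height functions.
For $\eta\in\frac1{4n}E_f^\circ$, let $\tilde f(x)=f(x)+\eta^\T(x-p_f)$.
Since $K_f-p_f\subseteq2nE_f$, it follows from~\eqref{eq:pull} that $|\eta^\T(x-p_f)|\le f(x)/2$ on $K$.
Hence $\frac12\le\min_K\tilde f\le1$, and $f_\eta=\tilde f/\min_K\tilde f$ is a height function with
\begin{equation}\label{eq:tilt}
\tfrac12f\le f_\eta\le3f\quad\text{on }K.
\end{equation}
Moreover, $|\nabla f+\eta|\le\tilde f(0)\le3/(2\theta_f)$ by~\eqref{eq:grad}.

Next, we measure the directions that can be reached by tilting.
Let $G_f$ be the orthogonal projection of $\nabla f+\frac1{4n}E_f^\circ$ to $e^\perp$.
The chords of $E_f^\circ$ parallel to $e$ have length at most $2/\max_{x\in E_f}e^\T x\lesssim1/r_f$, and $\vol E_f^\circ=(\vol B)^2/\vol E_f\gtrsim1/\mu_f$.
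So $G_f$ has $(n-1)$-volume $\gtrsim r_f/\mu_f$.
Let $\Omega'_f$ be the set of unit vectors of $e^\perp$ that have a positive multiple in $G_f$.
Since $G_f$ lies in the ball of radius $3/(2\theta_f)$ about the origin,
\begin{equation}\label{eq:directions}
\sigma(\Omega'_f)\gtrsim\theta_f^{\,n-1}r_f/\mu_f.
\end{equation}

Now fix a unit vector $u\in e^\perp$, and let $\pi$ be the orthogonal projection to the plane spanned by $e$ and $u$.
For each $f$ with $u\in\Omega'_f$, choose a tilt $f'=f_\eta$ whose gradient lies in this plane.
Then $f'=f'\circ\pi$, so $f'$ is a height function on the normalized planar body $\pi K$, with cap $\pi(K_{f'})$.
By~\eqref{eq:tilt}, the functions $f'$ form a $\lambda_0$-incomparable family on $\pi K$.
Since $K_f\subseteq K_{f'}(6)$, it follows from~\eqref{eq:dilate} that the planar cap has width at least $r_f/(6\sqrt n)$ along $e$.
It also contains a disc of radius $\theta_{f'}/2$, so its area is $\gtrsim r_f\theta_{f'}$.
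Lemma~\ref{lem:area} with $d=2$ yields
\[
\sum_{f\st u\in\Omega'_f}r_f\lesssim1.
\]
Integrating over $u$ and using~\eqref{eq:directions} proves the lemma.
\end{proof}

\begin{proposition}\label{prop:caps}
Let $K\subseteq\R^n$ be a convex body and $X$ a set of $m\ge1$ points.
If $\mathcal F$ is $6\lambda_0$-incomparable and each of its caps meets $X$, then
\[
\sum_{f\in\mathcal F}\mu_f^{\frac{n-2}{n}}\lesssim\vol(K)^{\frac{n-2}{n}}\,m^{\frac{2}{n(n-1)}}.
\]
\end{proposition}
\begin{proof}
The statement is affinely invariant, so we may assume that $K$ is normalized.
For $r=2^j$, $j\in\Z$, let $\mathcal F_r$ consist of the $f$ with $r/2<r_f\le r$.
Each cap of $\mathcal F_r$ lies in the ball of radius $r$ about some point of $X$.
Lemmas~\ref{lem:area} and~\ref{lem:long} give
\[
\sum_{f\in\mathcal F_r}\frac{\mu_f}{\theta_f}\lesssim\min\{1,mr^{n-1}\},
\qquad
\sum_{f\in\mathcal F_r}\frac{\theta_f^{\,n-1}}{\mu_f}\lesssim r^{-2}.
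\]
Put $r_0=m^{-1/(n-1)}$.
By H\"older's inequality,
\[
\sum_{f\in\mathcal F_r}\mu_f^{\frac{n-2}{n}}
=\sum_{f\in\mathcal F_r}\Big(\frac{\mu_f}{\theta_f}\Big)^{\frac{n-1}{n}}\Big(\frac{\theta_f^{\,n-1}}{\mu_f}\Big)^{\frac1n}
\lesssim\min\Big\{1,\frac r{r_0}\Big\}^{\frac{(n-1)^2}{n}}r^{-\frac2n}.
\]
As $(n-1)^2>2$, these bounds decay geometrically on both sides of $r_0$.
Their sum is $O(r_0^{-2/n})$, as claimed.
\end{proof}

\subsection{Results}

We begin with the upper bound.
Its case $m=1$, $\tau=0$ answers Question~\ref{q:one} in the negative.

\begin{theorem}\label{thm:upper}
Let $P\subseteq\R^n$ be a lattice polytope of volume $v>0$ and let $X$ be a set of $m\ge1$ points.
With $U=U(v,m)$ as in~\eqref{eq:main} and $\tau=\tau(P,X)$,
\[
N(P,X)\lesssim U+U^{\frac{n}{n+1}}\tau^{\frac1{n+1}}.
\]
\end{theorem}
\begin{proof}
If $w(P)\le2\omega$, then $\phi(P)\lesssim U$ by Lemma~\ref{lem:flat}.
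If $\tau\ge v$, then the second term is at least $v^{(n-1)/(n+1)}$ and Andrews' theorem applies.
In the remaining case, Lemma~\ref{lem:wide} and Blichfeldt's inequality show that $K=\conv(P\cup X)$ satisfies
\[
\vol K\lesssim|K\cap\Z^n|=|P\cap\Z^n|+\tau\lesssim v.
\]

Let $F$ be a facet violated by a point of $X$, and write its inequality as $a^\T x\ge b$ with $a\in\Z^n$ primitive.
We associate with $F$ the height function
\[
f(x)=2+\frac{a^\T x-b-1}{b+1-\min_{y\in K}a^\T y},
\quad\text{whose cap is}\quad K_f=\{x\in K\st a^\T x\le b+1\}.
\]
This cap contains $F$ and meets $X$.
It also contains a point with $a^\T x=b+1$, because $P$ has an integer vertex outside $F$.

Apply Lemma~\ref{lem:select} with $\lambda=6\lambda_0$ to these functions, and let $\mathcal F$ be the resulting subfamily.
Proposition~\ref{prop:caps} gives
\begin{equation}\label{eq:sumall}
\sum_{f\in\mathcal F}\mu_f^{\frac{n-2}{n}}\lesssim U.
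\end{equation}
For $f\in\mathcal F$, let $Q_f$ be the convex hull of the vertices of $P$ that lie in $K_f(\lambda')$.
By Proposition~\ref{prop:faces} and the choice of $\mathcal F$, each visible face is contained in some $Q_f$.
It is a face of $Q_f$ because $Q_f\subseteq P$.
Hence
\[
N(P,X)\le\sum_{f\in\mathcal F}\phi(Q_f).
\]
By~\eqref{eq:dilate}, $Q_f$ lies in a translate of $\lambda'K_f$, where $\lambda'\lesssim1$.

Let $\mathcal W$ be the set of $f\in\mathcal F$ with $\dim Q_f=n$ and $w(K_f)>4n\omega$.
For $f\notin\mathcal W$ we have $\phi(Q_f)\lesssim\mu_f^{(n-2)/n}$.
Indeed, if $\dim Q_f<n$, then $Q_f$ is the facet that defines $f$, and the first part of Lemma~\ref{lem:flat} applies with the body $K_f$.
Otherwise $w(Q_f)\le4n\omega\lambda'$, and the second part applies.
By~\eqref{eq:sumall}, these $f$ contribute $O(U)$.

Now let $f\in\mathcal W$, with $a$ and $b$ as above, and put $s=\max_{x\in E_f}a^\T x$.
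Then $2ns\ge w(K_f)>4n$, so $s>2$.
Since $a^\T c_f+s\le b+1$, every $x\in Z_f$ has $a^\T x\le b+1-s/2<b$.
Thus $Z_f\subseteq K\setminus P$.
Furthermore $w(Z_f)\ge w(K_f)/(2n)>2\omega$, so $Z_f$ contains $\gtrsim\mu_f$ integer points by Lemma~\ref{lem:wide}.
The cores are disjoint by Lemma~\ref{lem:cores}, and we conclude that $\sum_{f\in\mathcal W}\mu_f\lesssim\tau$.
Andrews' theorem, H\"older's inequality and~\eqref{eq:sumall} now give
\[
\sum_{f\in\mathcal W}\phi(Q_f)\lesssim\sum_{f\in\mathcal W}\mu_f^{\frac{n-1}{n+1}}
\le\Big(\sum_{f\in\mathcal W}\mu_f^{\frac{n-2}{n}}\Big)^{\frac n{n+1}}\Big(\sum_{f\in\mathcal W}\mu_f\Big)^{\frac1{n+1}}
\lesssim U^{\frac n{n+1}}\tau^{\frac1{n+1}}.\qedhere
\]
\end{proof}

The next theorem shows that the bound cannot be improved, which completes the answer to Question~\ref{q:many}.
Since the facets in it are disjoint, it applies to faces of each dimension $0,\dots,n-1$.

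\begin{theorem}\label{thm:lower}
Let $v\ge1$, let $m\ge1$ and $\tau\ge0$ be integers, and put $U=U(v,m)$.
There are an $n$-dimensional lattice polytope $P$ and a set $X$ with $\vol P\le v$, $|X|\le m$ and $\tau(P,X)\le\tau$ such that the points of $X$ violate
\[
\gtrsim\min\Big\{v^{\frac{n-1}{n+1}},\ U+U^{\frac n{n+1}}\tau^{\frac1{n+1}}\Big\}
\]
pairwise disjoint facets of $P$.
\end{theorem}

The points of $X$ will be the tips of circular cones placed along a paraboloid, and $P$ will be an integer hull of the body in which each cone is rounded off to a hyperboloid.
We choose the lattice at random.
A \emph{grid} is an image of $\Z^n$ under an affine map of determinant one.
The space of grids carries a probability measure that is invariant under these maps.
It is obtained by translating a random lattice of determinant one~\cite{Siegel} by a uniform point of a fundamental domain.
Nonempty open sets have positive measure, and a random grid $\Gamma$ satisfies $\mathbb E|\Gamma\cap A|=\vol A$ for every measurable set $A$.

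\begin{lemma}\label{lem:random}
There is $\gamma>0$, depending only on $n$, with the following property.
Let $A$ be a compact cap of volume one of a closed convex set $H\subseteq\R^n$.
With probability at least $\gamma$, there is a closed halfspace $G$ such that
\begin{enumerate}
\item the points of $H\cap\Gamma\cap\partial G$ affinely span $\partial G$,
\item $H\cap G\subseteq A$, and
\item the interior of $G$ meets $H$ but not $H\cap\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
By John's theorem and invariance, we may assume that $sB\subseteq A\subseteq n^2sB$, where $s=(\vol B)^{-1/n}/n$, and that $A=H\cap\{x_n\le b\}$ with $b\ge s$.
Fix $0<\varepsilon<s/2$ with $\varepsilon^{1-n}>2n^2s$, and let $\Gamma_0=\varepsilon\Z^{n-1}\times\varepsilon^{1-n}\Z$.
Consider the affine maps $\Psi$ of determinant one such that $\Psi$ and $\Psi^{-1}$ move each point of $n^2sB$ by less than $s/2$.
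The grids $\Gamma=\Psi(\Gamma_0)$ form a nonempty open set that does not depend on $H$ or $A$.
Let $\gamma$ be its measure.

For such a grid, take $G=\Psi(\{x_n\le0\})$.
The points $\Psi(0)$ and $\Psi(\varepsilon e_i)$, $i<n$, lie in $sB$, which gives the first property.
Every point of $A\cap G$ has $x_n<s/2<b$.
So the convex set $H\cap G$, which contains $\Psi(0)$, does not reach the hyperplane $x_n=b$.
This gives the second property.
The interior of $G$ contains $-se_n\in H$.
Finally, a point $x\in\Gamma$ in the interior of $G$ has $|\Psi^{-1}(x)|\ge\varepsilon^{1-n}>2n^2s$.
It is therefore not in $A$, and hence not in $H$.
\end{proof}

From now on we write points as $y=(x,z)\in\R^{n-1}\times\R$.
For $D\ge0$, let
\[
H_D=\big\{(x,z)\st z\ge\sqrt{|x|^2+D^2}\big\}.
\]

\begin{lemma}\label{lem:hyperboloid}
There is $L\ge1$, depending only on $n$, such that the following holds for $R\ge L(1+D)$.
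The set $H_D$ has $k\gtrsim R^{n-2}(1+D)^{2/(n+1)}$ caps $A_1,\dots,A_k\subseteq\{z\le R\}$ of volume one, which contain pairwise disjoint convex sets $A_i'$ with $\vol(A_i\setminus A_i')\le\gamma/2$.
\end{lemma}
\begin{proof}
Let $\langle y,y'\rangle=zz'-x^\T x'$ be the Lorentz form.
The surface $\mathbb H=\partial H_1$ is the hyperbolic space of dimension $n-1$, with $\cosh\dist(u,u')=\langle u,u'\rangle$.
The Lorentz boost taking $e_n$ to $u\in\mathbb H$ preserves the form, the volume and all the sets $H_D$.
It multiplies the last coordinate of a point of $H_0$ by at most $2u_n$.

Choose $b$ so that $A_u=\{y\in H_D\st\langle u,y\rangle\le b\}$ has volume one.
This number does not depend on $u\in\mathbb H$.
Since $H_D\supseteq De_n+H_0$, we have $b\le D+c$ for a constant $c$.
Choose a constant $0<\eta\le1$ such that $(H_0\setminus H_\eta)\cap\{z\le1+c\}$ has volume at most $\gamma/2$.
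Put $D'=\max\{D,\eta\}\approx1+D$ and $A_u'=A_u\cap H_{D'}$.
Then $\vol(A_u\setminus A_u')\le\gamma/2$.
In particular $b>D'$, and we can write $b=D'\cosh\delta$ with $\delta>0$.

The set $A'_{e_n}$ contains a circular cone of height $D'(\cosh\delta-1)$ and base radius $D'\sinh\delta$.
Thus $(D')^n\delta^{n+1}\lesssim1$, that is,
\[
\delta\lesssim(1+D)^{-n/(n+1)}\le1.
\]
Every point of $A_u'$ has the form $tu'$ with $t\ge D'$ and $u'\in\mathbb H$, and then $\dist(u,u')\le\delta$.
So the sets $A'_u$ are disjoint if the points $u$ are at least $3\delta$ apart.

Take a maximal set of points that are at least $3\delta$ apart in the hyperbolic ball $\{u\in\mathbb H\st u_n\le R/(2D+2c)\}$.
Their caps lie in $\{z\le R\}$.
If $L$ is large, this ball has hyperbolic volume $\gtrsim(R/(1+D))^{n-2}$, while a ball of radius $3\delta$ has volume $O(\delta^{n-1})$.
The number of points is therefore
\[
k\gtrsim\Big(\frac R{1+D}\Big)^{n-2}(1+D)^{\frac{n(n-1)}{n+1}}=R^{n-2}(1+D)^{\frac2{n+1}}.\qedhere
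\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first describe the convex body.
Let $M\ge1$ be an integer, $D\ge0$ and $R\ge L(1+D)$.
Put $I=4R\{1,\dots,M\}^{n-1}$ and $J=[0,4R(M+1)]^{n-1}$.
For $a\in I$, define the affine function $\ell_a$ and the convex function $\psi_{a,D}$ by
\[
\ell_a(x)=\frac{|x|^2-|x-a|^2}{R},\qquad\psi_{a,D}(x)=\ell_a(x)+\sqrt{|x-a|^2+D^2},
\]
and let
\[
C_D=\Big\{(x,z)\st x\in J,\ \max_{a\in I}\psi_{a,D}(x)\le z\le16nR(M+1)^2\Big\}.
\]
Since $0\le\psi_{a,D}(x)-\psi_{a,0}(x)\le D^2/|x-a|$ and $n-1\ge2$, we have $C_D\subseteq C_0$ and
\begin{equation}\label{eq:volumes}
\vol C_0\lesssim R^nM^{n+1},\qquad
\vol(C_0\setminus C_D)\le\int_J\frac{D^2\,dx}{\dist(x,I)}\lesssim M^{n-1}R^{n-2}D^2.
\end{equation}
If $|x-a|\le R$, then $|x-a'|\ge3R$ for every other $a'\in I$, and so $\psi_{a',D}(x)\le|x|^2/R\le\psi_{a,D}(x)$.
Hence the affine map $\Phi_a(x,z)=(x-a,z-\ell_a(x))$, which has determinant one, satisfies
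\begin{equation}\label{eq:local}
H_D\cap\{z\le R\}\subseteq\Phi_a(C_D)\subseteq H_D.
\end{equation}
In particular, $X=\{\Phi_a^{-1}(0)\st a\in I\}$ is a set of $M^{n-1}$ points of $C_0$.

Next, let $\Gamma$ be a random grid and $P=\conv(C_D\cap\Gamma)$.
Take the caps of Lemma~\ref{lem:hyperboloid}.
Call a pair $(a,i)$ \emph{good} if the grid $\Phi_a(\Gamma)$ misses $A_i\setminus A_i'$ and admits a halfspace $G$ as in Lemma~\ref{lem:random} for $H_D$ and $A_i$.
Each pair is good with probability at least $\gamma/2$.
By~\eqref{eq:local}, a good pair yields an $(n-1)$-dimensional face of $P$ inside $\Phi_a^{-1}(A_i')$, and these sets are pairwise disjoint.

The inequality that defines this face is violated by $\Phi_a^{-1}(0)$.
To see this, write $G=\{\alpha^\T y\le\beta\}$ and pick $y\in H_D$ with $\alpha^\T y<\beta$.
All multiples $ty$ with $t\ge1$ lie in $H_D$, and $H_D\cap G$ is bounded.
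Therefore $\alpha^\T y\ge0$, and so $\beta>0$.

With probability at least $\gamma/4$, a fraction of at least $\gamma/4$ of the pairs is good.
By Markov's inequality, $C_0\setminus C_D$ contains more than $(8/\gamma)\vol(C_0\setminus C_D)$ grid points with probability at most $\gamma/8$.
Fix a grid for which the first event occurs and the second does not, and map it to $\Z^n$.
By enlarging $L$ we may assume that there are at least two good pairs, so that $\dim P=n$.
All grid points of $\conv(P\cup X)\setminus P$ lie in $C_0\setminus C_D$.
By~\eqref{eq:volumes}, there is a constant $c_1$ such that
\[
\vol P\le c_1R^nM^{n+1},\qquad\tau(P,X)\le c_1M^{n-1}R^{n-2}D^2,
\]
and the number of pairwise disjoint violated facets is
\begin{equation}\label{eq:count}
\gtrsim M^{n-1}R^{n-2}(1+D)^{\frac2{n+1}}.
\end{equation}

It remains to choose the parameters.
If $v<c_1L^n$, the standard simplex and a point just outside it suffice.
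Otherwise, let $M$ be the largest integer with $M^{n-1}\le m$ and $c_1L^nM^{n+1}\le v$.
Define $R\ge L$ by $c_1R^nM^{n+1}=v$.
Let $D\ge0$ be the largest number with $L(1+D)\le R$ and $c_1M^{n-1}R^{n-2}D^2\le\tau$.

If $c_1L^n(M+1)^{n+1}>v$, then $R\lesssim1$.
In this case, and also if $L(1+D)=R$, we have $1+D\gtrsim R$, and~\eqref{eq:count} is $\gtrsim v^{(n-1)/(n+1)}$.
In the remaining case $m\approx M^{n-1}$, so that $U\approx M^{n-1}R^{n-2}$, and $\tau\approx UD^2$.
Then~\eqref{eq:count} is $\gtrsim U(1+\tau/U)^{1/(n+1)}$, as required.
\end{proof}

\begin{remark}\label{rem:box}
A random grid is suitable with probability at least $\gamma/8$, whatever the parameters.
We can therefore choose it from a fixed compact set of grids, so that the map to $\Z^n$ has bounded norm.
For $M=1$ and $D=0$ this gives a lattice polytope in a cube of side $O(R)$ and a single point, with $\tau=0$, that violates $\gtrsim R^{n-2}$ disjoint facets.
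\end{remark}

\section{Applications to integer nonlinear programming}

In this section, unless stated otherwise, $C\subseteq\R^n$ is a bounded convex set and
\[
S=\{x\in C\cap\Z^n\st g_1(x)\le0,\dots,g_q(x)\le0\}
\]
is nonempty, where the $g_i$ are arbitrary functions.
The point to be separated is $\xlp\in C\setminus\conv S$.

\subsection{Non-convex constraints}

For the smallest generator, the volume can be replaced by a count of integer points, and $S$ need not be full-dimensional.

\begin{theorem}\label{thm:generator}
Suppose that $C$ has $s$ integer points in $\conv S$ and $\tau$ integer points outside $\conv S$.
Then the smallest generator of $S^{\xlp}$ has
\[
O\Big(s^{\frac{n-2}{n}}+s^{\frac{n-2}{n+1}}\tau^{\frac1{n+1}}\Big)
\]
points.
\end{theorem}
\begin{proof}
We first note that a lattice polytope $Q$ of dimension at most $d$, $1\le d\le n$, has $O(|Q\cap\Z^n|^{(d-1)/(d+1)})$ vertices.
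This is clear for $d=1$.
For the induction step we may assume that $Q$ is full-dimensional in $\R^d$.
If $w(Q)>2\omega$, combine Lemma~\ref{lem:wide} with Andrews' theorem.
Otherwise the vertices lie in at most $2\omega+1$ hyperplanes, and we apply the induction hypothesis in each of them.

Let $P=\conv S$.
If $\dim P<n$ or $w(P)\le2\omega$, then the vertices of $P$ lie in $O(1)$ hyperplanes, so there are $O(s^{(n-2)/n})$ of them.
Otherwise $\vol P\lesssim s$ by Lemma~\ref{lem:wide}.
Since $\tau(P,\{\xlp\})\le\tau$, Theorem~\ref{thm:upper} with $m=1$ gives the claim.
\end{proof}

The bound improves on the vertex bound $s^{(n-1)/(n+1)}$ as soon as $\tau=o(s)$, and the full saving is reached when $\tau\le s^{(n-2)/n}$.
It is already tight for a single quadratic constraint.
Indeed, for $M=1$ the construction of Theorem~\ref{thm:lower} adds to the relaxation $C_0$ only the constraint $|x|^2+D^2-z^2\le0$, in suitable affine coordinates, and $s\lesssim\vol P$ by Blichfeldt's inequality.

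\subsection{Convex constraints}

Now let $S=C\cap\Z^n$, so that $\tau=0$.

\begin{corollary}\label{cor:convex}
The smallest generator of $S^{\xlp}$ has $O(|S|^{(n-2)/n})$ points.
If $S\subseteq[-R,R]^n$ is full-dimensional, then $S^{\xlp}$ has $O(R^{n-2})$ faces, and in particular $\xlp$ violates $O(R^{n-2})$ facets of $\conv S$.
All these bounds are tight.
\end{corollary}
\begin{proof}
The bounds follow from Theorems~\ref{thm:generator} and~\ref{thm:upper} and Proposition~\ref{prop:faces}.
For tightness, take $C=\conv(P\cup X)$ with $P$ and $X$ as in Remark~\ref{rem:box}.
\end{proof}

The dependence on $m$ in Theorem~\ref{thm:upper} limits what repeated separation can achieve.

\begin{corollary}\label{cor:rounds}
Let $\conv S$ have volume $v>0$.
Consider a procedure that in each round picks a point of $C$ and records all facets of $\conv S$ that it violates.
After $m$ rounds it has recorded $O(v^{(n-2)/n}m^{2/(n(n-1))})$ facets.
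\end{corollary}
\begin{proof}
The chosen points form a set $X\subseteq C$, so $\tau(\conv S,X)=0$.
\end{proof}

\begin{example}
For $C=RB$ with $R$ large, $\conv S$ has $\approx R^{n(n-1)/(n+1)}$ facets~\cite{BL98}.
By Corollary~\ref{cor:rounds}, recording half of them takes $\gtrsim R^{n(n-1)/(n+1)}$ rounds.
However the points are chosen, these rounds find only $O(1)$ new facets on average.
\end{example}

\begin{remark}\label{rem:mixed}
One continuous variable can destroy the saving.
Let $a\in\R^{n-1}$ lie on no line through two integer points.
Let $C=\{(x,z)\st|x-a|\le z\le R\}$ and $\xlp=(a,0)$, and require only $x$ to be integer.
Each feasible point $(x,|x-a|)$ is alone on its extreme ray of the cone, so it is a visible extreme point of the convex hull.
The smallest closed generator thus involves all of the $\approx R^{n-1}$ feasible values of $x$.
If $z$ is integer as well, it involves $O(R^{n-2})$ of them.
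\end{remark}

\subsection{Lattice polytopes and cones}

We finish with two consequences that do not mention separation.

\begin{corollary}\label{cor:star}
Let $F_1,\dots,F_m$ be proper faces of a lattice polytope $P\subseteq\R^n$ of volume $v>0$.
The facets that contain at least one $F_i$ have altogether $O(v^{(n-2)/n}m^{2/(n(n-1))})$ distinct faces.
\end{corollary}
\begin{proof}
Take $x_i\in F_i$ and a point $o$ in the interior of $P$.
The point $x_i+\varepsilon(x_i-o)$ violates every facet containing $F_i$.
For small $\varepsilon>0$ these points form a set $X$ with $\tau(P,X)=0$, and Theorem~\ref{thm:upper} applies.
\end{proof}

For instance, a vertex lies in $O(v^{(n-2)/n})$ faces.
Taking all facets as the $F_i$ gives $\phi(P)\lesssim v^{(n-2)/n}\phi(P)^{2/(n(n-1))}$, which rearranges to $\phi(P)\lesssim v^{(n-1)/(n+1)}$.
In this sense Theorem~\ref{thm:upper} is a local form of Andrews' theorem.

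\begin{corollary}\label{cor:cone}
Let $T\subseteq\R^n$ be a closed convex cone with nonempty interior and arbitrary apex $\xlp$, and let $Q$ be the closed convex hull of $(T\cap\Z^n)\setminus\{\xlp\}$.
For $R\ge1$, only $O(R^{n-2})$ integer points within distance $R$ of $\xlp$ are extreme points of $Q$.
\end{corollary}
\begin{proof}
If $e$ is an interior direction of $T$, then for all large $t$ there is an integer point of $T$ within distance $\sqrt n$ of $\xlp+te$.
So the recession cone of $Q$ contains $T-\xlp$.
Let $C=T\cap(\xlp+RB)$ and $S=(C\cap\Z^n)\setminus\{\xlp\}$.
If $x\in S$ is extreme in $Q$, then it is a vertex of $\conv S$.
Since $x+(x-\xlp)\in Q$, no other point of $[\xlp,x]$ lies in $Q$.
Hence $\xlp\notin\conv S$, and $x$ belongs to the smallest generator of $S^{\xlp}$.
Theorem~\ref{thm:generator} applies with $s\lesssim R^n$ and $\tau\le1$.
\end{proof}

\section{Conclusions and outlook}

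For integer programs, visibility is useful when it is applied to the integer hull.
We found the worst-case size of the visible part in terms of the volume, the number of points to be separated, and the number of integer points that the relaxation admits outside the hull.
For one point and convex constraints, the visible part is at most as complex as a lattice polytope of the same volume in one dimension less can be.

Several questions remain open.
Our constants grow quickly with $n$, so the results say nothing about binary programs, and a counterpart in variable dimension would be of interest.
It is also open whether a generator of nearly optimal size can be found at much lower cost than by computing the violated facets.
Finally, in view of Remark~\ref{rem:mixed}, a mixed-integer version needs further assumptions on the constraints, and we do not know the right ones.

\begin{thebibliography}{99}
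\small

\bibitem{Andrews}
G.~E. Andrews.
A lower bound for the volume of strictly convex bodies with many boundary lattice points.
\emph{Trans. Amer. Math. Soc.} 106, 270--279 (1963).

\bibitem{AAFM}
R.~Arya, S.~Arya, G.~D. da Fonseca, D.~M. Mount.
Optimal bound on the combinatorial complexity of approximating polytopes.
arXiv:1910.14459 (2019).

\bibitem{AGHPW}
G.~Averkov, B.~Gonz\'alez Merino, M.~Henze, I.~Paschke, S.~Weltge.
Tight bounds on discrete quantitative Helly numbers.
arXiv:1602.07839 (2016).

\bibitem{Balas}
E.~Balas.
Disjunctive programming: properties of the convex hull of feasible points.
\emph{Discrete Appl. Math.} 89, 3--44 (1998).

\bibitem{BL88}
I.~B\'ar\'any, D.~G. Larman.
Convex bodies, economic cap coverings, random polytopes.
\emph{Mathematika} 35, 274--291 (1988).

\bibitem{BL98}
I.~B\'ar\'any, D.~G. Larman.
The convex hull of the integer points in a large ball.
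\emph{Math. Ann.} 312, 167--181 (1998).

\bibitem{BM}
I.~B\'ar\'any, J.~Matou\v sek.
The randomized integer convex hull.
\emph{Discrete Comput. Geom.} 33, 3--25 (2005).

\bibitem{CHKM}
W.~Cook, M.~Hartmann, R.~Kannan, C.~McDiarmid.
On integer points in polyhedra.
\emph{Combinatorica} 12, 27--37 (1992).

\bibitem{DHZ}
F.~Deutsch, H.~Hundal, L.~Zikatanov.
Visible points in convex sets and best approximation.
In: \emph{Computational and Analytical Mathematics}, Springer, 349--364 (2013).

\bibitem{Dillon}
T.~Dillon.
Small lattice polytopes have few vertices.
arXiv:2606.30856 (2026).

\bibitem{ELR}
G.~Ewald, D.~G. Larman, C.~A. Rogers.
The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space.
\emph{Mathematika} 17, 1--20 (1970).

\bibitem{John}
F.~John.
Extremum problems with inequalities as subsidiary conditions.
In: \emph{Studies and Essays Presented to R.~Courant}, Interscience, 187--204 (1948).

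\bibitem{KL}
R.~Kannan, L.~Lov\'asz.
Covering minima and lattice-point-free convex bodies.
\emph{Ann. of Math.} 128, 577--602 (1988).

\bibitem{KS}
S.~V. Konyagin, K.~A. Sevast'yanov.
A bound, in terms of its volume, for the number of vertices of a convex polyhedron when the vertices have integer coordinates.
\emph{Funct. Anal. Appl.} 18, 11--13 (1984).

\bibitem{Serrano}
F.~Serrano.
Visible points, the separation problem, and applications to MINLP.
ZIB Report 19-38, arXiv:1907.07909 (2019).

\bibitem{Siegel}
C.~L. Siegel.
A mean value theorem in geometry of numbers.
\emph{Ann. of Math.} 46, 340--347 (1945).

\bibitem{VN}
S.~Venkatachalam, L.~Ntaimo.
Integer set reduction for stochastic mixed-integer programming.
arXiv:1605.05194 (2016).

\end{thebibliography}

\end{document}
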